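# Snapshot Rates for Polynomial-Time Inference in Latent Interacting Particle Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent interacting particle system is a network of coupled continuous-time Markov chains seen only through snapshots. We ask how often it must be observed for posterior inference to be tractable. Suppose that the graph has maximum degree $D$, each site jumps at rate at most $\lambda$, the initial state is known, and the data come from the model. With exact snapshots at frequency $C\lambda D$, we sample the posterior path in total variation and approximate the likelihood in time polynomial in the dimension, the horizon and the inverse accuracy. The local rates are arbitrary and may encode hard constraints. With noisy snapshots, an information rate of $C\lambda D\log D$ per site suffices when neighbors change each rate by a bounded factor. If sparse learning parity with noise is hard, both orders are optimal for large $D$. For arbitrary rates under noise, $C\lambda D\log D$ suffices to sample all but a final stretch of logarithmic length, and $C\lambda D^2\log D$ suffices for the whole path and the likelihood. The degree of the polynomial depends on the local parameters.

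## 1 INTRODUCTION

Epidemics and other spreading processes are often modeled as interacting particle systems (IPSs) whose states are measured at discrete times. Fitting such a model requires samples of the hidden trajectory. Migliorini and Smyth (2026) produce them with twisted sequential Monte Carlo (SMC), using a learned approximation of the look-ahead function. Their guarantee concerns a single step and is stated in terms of the uniform error of that approximation. It leaves open whether any algorithm can carry out the inference at a cost polynomial in the number of sites.

Guarantees for local particle filters typically require weak interactions (Rebeschini and van Handel, 2015). This excludes the basic rule of a spreading process, that a site cannot be infected unless a neighbor is. We place the condition on the observations instead, and make three contributions.

- We give an SMC algorithm that runs in polynomial time on model-generated data once snapshots deliver information at a sufficient rate. This rate does not depend on the number of sites or on the horizon, and no mixing is assumed.
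- For a known initial state, and under a standard hardness assumption, we determine the order of the required rate in two settings. It is $\lambda D$ for exact snapshots and arbitrary rates. It is $\lambda D\log D$ for noisy snapshots and rates of bounded contrast.
- At a larger rate, still independent of the dimension, we allow a random product initial state and rates that are misspecified by a bounded factor, as they are during parameter learning.

Table 1 summarizes the bounds, including the two cases where they do not match. Earlier work is discussed in Appendix A.

**Table 1:** Information rate per site, for a known initial state and typical data. Hardness assumes sparse LPN and large $D$.

| Snapshots | Rates | Polynomial time above | Hard below |
|---|---|---|---|
| exact | arbitrary | $C\lambda D$ | $c\lambda D$ |
| noisy | bounded contrast | $C\lambda D\log D$ | $c\lambda D\log D$ |
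| noisy, last one exact | arbitrary | $C\lambda D\log D$ | $c\lambda D$ |
| noisy | arbitrary | $C\lambda D^2\log D$ | $c\lambda D\log D$ |

## 2 BACKGROUND

### 2.1 Latent interacting particle systems

Consider a graph with $d$ sites and maximum degree at most $D\ge2$. Each site takes one of $V$ values. In state $z$, site $i$ jumps to $v\ne z^i$ at a rate $r_{i,t}(v\mid z)$ that depends only on $i$ and its neighbors. Snapshots are taken at times $0<\tau_1<\dots<\tau_K=T$. Given the path $Z_{[0,T]}$, the observations $Y^i_k\sim g_i(\cdot\mid Z^i_{\tau_k})$ are independent and lie in a fixed finite alphabet. We assume the following.

**(A1) Bounded rates:** $\sum_{v\ne z^i}r_{i,t}(v\mid z)\le\lambda$.

**(A2) Finite description:** the rates are constant in $t$ on each interval of a finite grid containing the snapshot times. The problem size $n$ is $d$ times the number of grid intervals.

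**(A3) Informative snapshots:** $\tau_k-\tau_{k-1}\le\Delta$, where $\tau_0=0$, and for some $H\in(0,1]$,
$$\sum_y\sqrt{g_i(y\mid u)\,g_i(y\mid v)}\le1-H\qquad\text{for all } i \text{ and } u\ne v.$$

We call $H/\Delta$ the *information rate*. A snapshot is *exact* if it reveals the state, and we allow the last one to be exact when the others are not. The rates have *contrast* $\kappa\ge2$ if $r_{i,t}(v\mid z)\le\kappa\,r_{i,t}(v\mid\tilde z)$ whenever $z^i=\tilde z^i$. If no such bound holds, we set $\kappa=\infty$.

**Example (SIRS model).** Suppose that each site is masked with probability $1/2$ and otherwise observed correctly. Then $H=1/2$. If the infection rate is $\alpha_0$ plus $\alpha_1$ per infected neighbor, we can take $\kappa=2+D\alpha_1/\alpha_0$. Without spontaneous infection, $\kappa=\infty$.

### 2.2 The inference problem

Let $P^\star$ be the posterior path measure and $\mathcal L$ the likelihood of the data $Y$. An algorithm *solves inference* if, given the model, $Y$ and $\varepsilon\in(0,1)$, it returns a path $\hat Z$ and a number $\hat{\mathcal L}$ with
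$$\mathbb E\,\big\|\mathrm{Law}(\hat Z\mid Y)-P^\star\big\|_{\rm TV}\le\varepsilon,\qquad \mathbb E\min\big\{1,|\log(\hat{\mathcal L}/\mathcal L)|\big\}\le\varepsilon .$$
The expectations include the data. *Polynomial time* means expected time polynomial in $n/\varepsilon$ for fixed $\lambda,D,V,\Delta,H$. We count arithmetic operations, random draws, and evaluations of rates and emissions.

### 2.3 Uniformization

Give each site a Poisson clock of rate $2\lambda$. When it *rings*, the site moves to $v\ne z^i$ with probability $r_{i,t}(v\mid z)/(2\lambda)$. Otherwise the ring is *idle*, which has probability at least $1/2$.

A *history* $\omega$ lists the initial state and the times and outcomes of all rings. Our reference measure is the Poisson law of the times, multiplied by counting measure on the outcomes and the initial state. The prior density is then the initial probability times one factor per ring.

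## 3 SNAPSHOT RATES FOR EFFICIENT INFERENCE

### 3.1 Main results

**Theorem 1.** *Assume (A1)–(A3), a known initial state, and data generated by the model. There is a constant $C$, depending only on $V$, for which the following hold.*

*(a) If the last snapshot is exact and $H/\Delta\ge C\lambda D\log D$, inference can be solved in polynomial time. If all snapshots are exact, $1/\Delta\ge C\lambda D$ suffices.*

*(b) If $H/\Delta\ge C\lambda D\log D$, the posterior of $Z_{[0,T-t_0]}$ given all of $Y$ can be sampled in polynomial time with expected total variation error $\varepsilon$. Here $t_0=C\log(nD/\varepsilon)/(\lambda D)$.*

*(c) If $H/\Delta\ge C\lambda D\min\{\kappa^2,D\}\log D$, inference can be solved in polynomial time.*

The optimal twist $h_t^\star(z)$ is the likelihood of the future data for a process restarted from $z$. Parts (a) and (c) therefore approximate $h^\star_t(Z_t)$ to small relative error at the true state.

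The converse uses the following form of an assumption going back to Alekhnovich (2003).

**Sparse LPN assumption.** Let $x\in\{0,1\}^m$ be uniform. A sample consists of three independent uniform indices and the sum modulo 2 of the corresponding bits, flipped with probability $1/10$. For every constant $C'$, no randomized polynomial-time algorithm distinguishes, with constant advantage, $C'm$ such samples from samples with uniform labels.

**Theorem 2.** *Under the sparse LPN assumption there are absolute constants $c,D_0>0$ with the following property. Fix $D\ge D_0$ and positive rationals $\lambda,\Delta$ and $H\le 1$. Suppose that either*

*(a) the last snapshot is exact and $H/\Delta\le c\lambda D$, where $H=1$ means that all snapshots are exact; or*

*(b) all snapshots use the same channel, $H\le1/2$, and $H/\Delta\le c\lambda D\log D$.*

*Then no polynomial-time algorithm samples $P^\star$ with expected total variation error at most $1/2$ for all such models satisfying (A1)–(A3). This holds even with $V=3$, $\kappa=2$ and a known initial state.*

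The hard models have time-dependent rates, as (A2) permits. The theorem applies to every twist architecture whose training and evaluation take polynomial time.

**Theorem 3.** *Assume (A1)–(A3), and let the initial law be any product distribution. Suppose that the data are generated with the same initial law and channels, but with rates $r^\circ$ on the same graph that satisfy (A1), (A2) and $\chi^{-1}r\le r^\circ\le\chi r$ for a fixed $\chi\ge2$. If $H/\Delta\ge C\lambda\chi^9D^6\log(\chi D)$, where $C$ depends only on $V$, then inference for the model with rates $r$ can be solved in polynomial time.*

The proofs are in Appendices B.4–B.6. The rest of this section describes the algorithm.

### 3.2 Intermediate targets

Fix a small $\rho\le1/8$. Divide time into *blocks* of $\ell=\lceil H^{-1}\log(2V/\rho)\rceil$ consecutive snapshot intervals, the last block possibly shorter. If all snapshots are exact, take $\ell=1$. The assumptions on the information rate will ensure that
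$$4\lambda\ell\Delta\le\rho.\tag{1}$$

The *guess* for a site in a block is the maximum likelihood estimate of its value from its observations in that block, computed as if the value were constant. If the value is constant and the block has full length, the Bhattacharyya bound shows that the guess is wrong with probability at most $(V-1)(1-H)^\ell\le\rho/2$. When the last snapshot is exact, we use $Z_T^i$ as the guess for the last block, and append an empty block with the same guess.

**Plain schedule.** For $k=1,2,\dots$, extend the horizon through block $k$ and reveal its scalar observations one at a time. We call block $k$ *open* while this happens.

**Look-ahead schedule.** A *report* from a block is its guess, replaced with probability $\rho/2$ by a uniform value. The algorithm generates reports from the data. Round $k$ has two phases.

1. Extend the horizon through block $k+1$. One site at a time, discard its old report, if any, and condition on a report from block $k+1$.
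2. Open block $k$ and reveal its observations one at a time.

Reports play the role of a twist. They make a jump visible before we condition on its consequences. Their likelihood lies in $[\rho/(2V),1]$, so a report cannot itself force an improbable chain of hidden jumps.

In both schedules, every target $\pi$ is the conditional law of the history given the revealed observations and the current reports. For a correctly specified model, a sample from $\pi$ and the true history therefore have the same joint law with this information. This is known as the Nishimori identity.

**Cells.** A *cell* is a site together with a block. In the look-ahead schedule, the one or two blocks of the horizon that are neither revealed nor open are merged into one *top cell* per site. The *content* of a cell is its starting value and its rings, with their outcomes. Consecutive cells of a site are *vertical* neighbors, and simultaneous cells of adjacent sites are *horizontal* neighbors.

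Each target is the prior times one potential per cell, which depends only on that cell's content. Each of the at most $2n$ steps multiplies the target by a function $f$ of the content of one cell, called the *root*.

### 3.3 Sequential Monte Carlo with cluster moves

Fix integers $M\ge L\ge 1$. A *shape* $(A,B)$ is a connected set $A$ of at most $M$ cells containing the root, together with a subset $B\subseteq A$. Let $\mathcal N$ be the number of shapes. Let $\Omega_{A,B}$ consist of the histories with at most $L$ rings in $B$, none in $A\setminus B$, and none in the horizontal neighbors of $A$ outside $A$.

If $\omega\in\Omega_{A,B}$, the move $Q_{A,B}$ resamples the cells of $A$ from $\pi$, conditionally on all other cells and on $\Omega_{A,B}$. Otherwise it does nothing. Let $Q$ be the average of these moves.

**Algorithm 1.** Draw the initial state $\omega$ and set $\hat{\mathcal L}=1$. At each step of the schedule:

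1. If the horizon has grown, extend $\omega$ by simulating the prior.
2. Run the chain $Q$ from $X_0=\omega$ to obtain $X_0,\dots,X_{N-1}$.
3. Multiply $\hat{\mathcal L}$ by $\bar f=N^{-1}\sum_tf(X_t)$. If $\bar f=0$, stop with an arbitrary output.
4. Set $\omega=X_t$ with probability proportional to $f(X_t)$.

### 3.4 Disagreement clusters

The analysis does not require $Q$ to mix. It compares two independent samples from $\pi$, called *replicas*.

A cell is *active* if it has a ring in some replica or if its starting values differ. Two active cells are *linked* if they are vertical neighbors, or if they are horizontal neighbors and at least one has a ring in some replica. The *cluster* $\mathcal A$ is the linked component of the root, and is empty if the root is inactive. Let $R$ count the rings of both replicas in $\mathcal A$, and put
$$\delta=(\pi\otimes\pi)\big(|\mathcal A|>M\text{ or }R>L\big).$$

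**Proposition 4.** *If $X_0\sim\pi$ and $f$ is a function of the root cell with values in $[0,1]$, then $\mathrm{Var}(\bar f)\le\mathcal N/N+2\delta$.*

The dependence on $D$ in Theorem 1 comes from the next estimate.

**Proposition 5.** *Assume (1), a known initial state and model-generated data, and let $M=L$. Put $\Gamma=D$ for the look-ahead schedule and $\Gamma=D\min\{\kappa^2,D\}$ for the plain schedule. There is $c_V>0$, depending only on $V$, such that $\rho\le c_V/\Gamma$ implies $\mathbb E\,\delta\le2^{1-L}$ at every step.*

For proofs, see Appendices B.2 and B.3. Each replica has sparse rings, but the two are correlated through the data. A direct argument controls only half of the rings in a cluster, and so requires $\rho D^2$ to be small. Reports remove this loss, because a hidden jump must then be accompanied by a second ring or by an incorrect guess.

## 4 CONCLUSIONS

On typical data and bounded-degree graphs, sufficiently frequent snapshots make inference in a latent IPS tractable at every interaction strength. Under sparse LPN, the required rate is determined up to constants in the first two rows of Table 1. We have not closed the factor $\log D$ in the third row or the factor $D$ in the fourth. Assumption (A3) excludes emissions that cannot distinguish two values, such as burned and unburned pixels in the wildfire model of Migliorini and Smyth (2026). Our constants are large, and we make no claim about practical running times.

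## A Background

**Inference for coupled chains.** Uniformization is a standard tool for conditioned jump processes (Hobolth and Stone, 2009; Rao and Teh, 2013). Rebeschini and van Handel (2015) and Finke and Singh (2017) bound the local errors of blocked particle methods under mixing assumptions. Ning (2026) combines blocking with twisting while preserving the expected normalizer of the block filter. Ghio et al. (2023) study spreading processes on random graphs by belief propagation. We know of no earlier published polynomial-time guarantee for the joint posterior of an IPS with arbitrary local rates at a snapshot rate independent of the dimension.

**Related work.** Exchanging disagreement components between two samples is classical (Jerrum and Sinclair, 1989; van den Berg, 1993). The closest technique is that of Galanis and Štefankovič (2026), who turn small components into weak Poincaré inequalities for spin systems on random graphs. Annealing without rapid mixing is analyzed by Huang et al. (2025), Guo et al. (2025) and He et al. (2026). Proposition 4 belongs to this line of work and uses the variance principle of Kipnis and Varadhan (1986). Reweighting all the states of a chain follows Berzuini et al. (1997) and Dau and Chopin (2022). The logarithm in Theorem 2(b) reflects the classical delay in detecting a rare change (Lorden, 1971). The new ingredients here are the look-ahead schedule, the cluster estimates linear in $D$, and the matching reductions.

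## B Proofs

### B.1 Exchanges and scores

A *run* of a set of cells $A$ is a maximal sequence of consecutive cells of one site within $A$. A pair of histories is *sealed on* $A$ if two conditions hold:

- every vertical neighbor of $A$ outside $A$ is inactive;
- whenever $c\in A$ and $c'\notin A$ are horizontal neighbors, either $c'$ is inactive or neither cell has a ring.

A pair is sealed on its cluster. To *exchange* a run is to swap its rings between the two replicas, together with the initial values if it starts at time zero.

**Lemma 6.** *On pairs sealed on $A$, exchanging a fixed collection of runs is an involution that preserves the reference measure. It swaps the contents of those cells and changes no others. Exchanging all of $A$ preserves the density of $\pi\otimes\pi$. If $\kappa<\infty$, any exchange changes this density by a factor of at most $\kappa$ per ring in $A$.*

*Proof.* The reference measure is invariant under the swap. The cells just before and after a run, if they exist, are inactive. The replicas therefore agree at those endpoints, which gives the statement about contents. Being sealed depends only on the unordered pair of contents in each cell, so it is preserved.

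Potentials and the factors of a product initial law move with their cells. A ring outside $A$ has no horizontal neighbor in $A$, so its factor is unchanged. A ring inside $A$ sees only cells of $A$ and inactive cells. If all of $A$ is exchanged, its factor thus moves unchanged to the other replica. In a partial exchange, the ring keeps its outcome and the preceding value of its own site, so its factor changes by at most $\kappa$. ∎

Cells of revealed blocks that are no longer open are *labeled* by their guesses. Top cells are labeled by their reports, when present. A history has an *error* in a labeled cell if it has no ring there and its value differs from the label. Its *score* $S_A(\omega)$ is the number of its rings and errors in $A$.

**Lemma 7.** *(i) Under (1), the true history satisfies $\mathbb P(S_A\ge S)\le e^{2|A|}\rho^S$ for every fixed $A$. For a correctly specified model, so does a sample from $\pi$, on average over the data and reports.*

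*(ii) At most $16^aD^q$ connected sets contain the root and have at most $a$ cells and at most $q$ runs.*

*Proof.* (i) The ring counts are independent Poisson variables with means at most $\rho$. Given the history, errors are independent and have probability at most $\rho$. Hence $\mathbb E\rho^{-S_A}\le(2e)^{|A|}$. Apply Markov's inequality and then the Nishimori identity.

(ii) Choose a spanning tree containing all vertical edges of the set. It has fewer than $q$ horizontal edges. A depth-first traversal has at most $2(a-1)$ steps, each of which goes up, down, sideways, or back to the parent. Each sideways step has at most $D$ choices. ∎

In particular, $\mathcal N\le(32D)^M$.

### B.2 Proof of Proposition 4

Each $Q_{A,B}$ is a conditional expectation. Hence $Q$ is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$.

Let $X,X'$ be replicas, and let $\tilde X$ be the first replica after exchanging the cluster. By Lemma 6 this exchange preserves the law of the pair, and it interchanges $f(X)$ and $f(X')$. Put $f_0=f-\pi(f)$. For bounded $\varphi$,
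$$\langle f_0,\varphi\rangle=\mathbb E\big[\varphi(X)(f(X)-f(X'))\big]=\tfrac12\mathbb E\big[(\varphi(X)-\varphi(\tilde X))(f(X)-f(X'))\big].\tag{2}$$

Let $G_{A,B}$ be the event that $\mathcal A=A$, that $B$ is the set of its cells with a ring, and that $R\le L$. On this event both replicas lie in $\Omega_{A,B}$. They also agree on those cells outside $A$ that are vertical neighbors of $A$ or horizontal neighbors of $B$. The resampling law of $Q_{A,B}$ depends on the outside only through these cells.

Enlarge $G_{A,B}$ to the event that both replicas lie in $\Omega_{A,B}$ and agree on these cells. Given this event and both outsides, the two contents of $A$ are independent draws from the same resampling law. Their mean squared difference under $\varphi$, with the outside of $X$ held fixed, is twice the conditional variance. Therefore
$$\mathbb E\big[(\varphi(X)-\varphi(\tilde X))^2;\,G_{A,B}\big]\le2\langle\varphi,(I-Q_{A,B})\varphi\rangle .$$
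Sum over shapes and apply Cauchy–Schwarz in (2). If $\varphi$ has oscillation at most one, we obtain
$$\langle f_0,\varphi\rangle\le\sqrt{\tfrac12\mathcal N\langle\varphi,(I-Q)\varphi\rangle}+\tfrac12\delta .$$

Take $\varphi=N^{-1}\sum_{t<N}Q^tf_0$ and write $\sigma=\langle f_0,\varphi\rangle\ge0$. The spectral theorem gives $\langle\varphi,(I-Q)\varphi\rangle\le\sigma/N$. Thus $\sigma\le\sigma/2+\mathcal N/(4N)+\delta/2$. All autocovariances are nonnegative, so $\mathrm{Var}(\bar f)\le2\sigma\le\mathcal N/N+2\delta$. ∎

### B.3 Proof of Proposition 5

Since the initial state is known, the replicas agree at the start of every run of $\mathcal A$. The first cell of each run therefore has a ring.

An active labeled cell has positive score in some replica. An active ring-free cell of the open block starts with a disagreement, so its predecessor is active and labeled. We use these facts for both schedules. Probabilities below are averaged over the data and reports.

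**Plain schedule.** Let $s$ be the total score of the two replicas on $\mathcal A$. By the facts above, $|\mathcal A|\le2s$, $R\le s$, and there are at most $s$ runs.

Exchange the whole cluster if needed, so that the first replica has score $S\ge s/2$. For a given $S\ge1$, the cluster has at most $4S$ cells and $2S$ runs. Sum over the cluster and over the choice of whether to exchange. By Lemmas 6 and 7, the pairs leading to this value of $S$ have probability at most
$$2\cdot16^{4S}D^{2S}e^{8S}\rho^S .$$

If $\kappa<\infty$, we may instead exchange runs separately, so that the first replica has at least half of the score of every run. Its score $S$ is then at least $s/2$ and at least the number of runs. There are at most $2^S$ choices of exchanged runs, and the density changes by at most $\kappa^{2S}$. The bound becomes
$$16^{4S}(2D\kappa^2)^Se^{8S}\rho^S .$$

For small $c_V$, one of the two procedures gives a bound of $16^{-S}$ for all $S\ge1$. If $|\mathcal A|>L$ or $R>L$, then $S>L/4$. Summing over such $S$ proves the claim.

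**Look-ahead schedule.** We show that $\mathbb E\,2^{|\mathcal A|+R}\le2$, which implies the claim by Markov's inequality. Fix a nonempty value $A$ of the cluster and the set $U$ of its top cells that have rings.

*Step 1: Deleting the top rings.* Delete the rings in $U$ from both replicas. These cells have no successors, and no surviving ring sees them. The new pair is sealed on $A$. Let $s$ be its total score on $A$, and let $u$ count the cells of $U$ in which neither new replica has an error.

Fix the new pair and integrate the ratio of the old density to the new one over the deleted rings, with a weight of 2 per ring. Bound the old report likelihood by one wherever rings were deleted. The ring factors then sum to one over the outcomes, taken in time order. A nonempty set of rings in one cell and one replica contributes at most
$$(e^{2\rho}-1)/\psi\le4\rho/\psi,$$
where $\psi$ is the report likelihood after deletion, or one if there is no report.

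We always have $\psi\ge\rho/(2V)$, and $\psi\ge1/2$ when there is no error. An error-free cell of $U$ thus contributes at most $(1+8\rho)^2-1\le24\rho$. Any other cell of $U$ contributes at most $(1+8V)^2\le81V^2$. The integral is therefore at most
$$(24\rho)^u(81V^2)^s.\tag{3}$$

Every cell of $A$ now has positive score, or is counted by $u$, or lies in the open block after a cell of positive score. Hence $|A|\le2s+u$. At most $s$ rings remain in $A$.

*Step 2: Classifying runs.* In the new pair, every run of $A$ is of one of three types:

1. a single top cell counted by $u$;
2. a run of total score at least two;
3. a run of total score one, due to an idle ring.

To see this, suppose first that the run starts at a top cell. The new replicas agree there, so they have either no error or one error each.

Otherwise the first ring of the run survives. Suppose that the total score is one and that this ring changes the value. The replicas then disagree at this site at all later times, so the run reaches the top cell. That cell has a report, because reports are missing only while all cells are top cells. At least one replica has an error there, which is a contradiction.

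*Step 3: Moving the score to one replica.* Exchange all of $A$ if needed, so that the first replica has at least half of the total score of the type 2 runs. Then exchange each type 3 run whose ring is in the second replica. Each of these last exchanges leaves both trajectories unchanged and alters one idle factor by at most 2.

The resulting score $S$ of the first replica is at least $s/2$. It is also at least the number of runs of types 2 and 3. So $A$ has at most $a=4S+u$ cells and at most $S+u$ runs, and the density has changed by at most $2^S$.

*Step 4: Summing.* For given $S$ and $u$, there are at most $16^aD^{S+u}$ choices of $A$, at most $2^a$ of $U$, and at most $2^{S+u}$ of the exchanged runs. The cells and the surviving rings contribute at most $2^{a+2S}$ to $2^{|\mathcal A|+R}$. By (3) and Lemma 7,
$$\mathbb E\big[2^{|\mathcal A|+R};\,\mathcal A\neq\emptyset\big]\le\sum_{S+u\ge1}64^a(2D)^{S+u}\,8^S\,(24\rho)^u(81V^2)^{2S}\,e^{2a}\rho^S .$$
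The summand is at most $(C_VD\rho)^{S+u}$ for a constant $C_V$ depending only on $V$. The sum is at most one when $c_V$ is small. ∎

### B.4 Proof of Theorem 1

Use the look-ahead schedule for (a) and (b), and the plain schedule for (c). Set $\rho=c_V/\Gamma$ and $M=L$. Each hypothesis on the information rate then implies (1).

**Step 1: Error of one step.** Suppose that $X_0\sim\pi$, and put
$$e=\min\big\{1,\ \mathbb E|\bar f/\pi(f)-1|\big\},$$
where the expectation is over the chain. For an event $E$, let $W_E\in[0,1]$ be the fraction of the weight $\sum_tf(X_t)$ carried by states in $E$. The next target gives $E$ probability $\mathbb E[W_E\bar f/\pi(f)]$, while the algorithm gives it $\mathbb EW_E$. The output is therefore within $e$ of the next target in total variation.

Write $v=(\mathcal N/N+2\delta)^{1/2}$. When a report is added or replaced, $\rho/(2V)\le f\le2V/\rho$. Proposition 4 gives $e\le(2V/\rho)^2v$.

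When an observation is revealed, $f=f_y$ is its emission probability, and the value $y$ occurs with probability $\pi(f_y)$. Averaging over $y$ cancels the denominator:
$$\mathbb E_y\,e\le v\sum_y\max f_y\le Vv.\tag{4}$$

**Step 2: Accumulating errors.** After each step, use a maximal coupling to replace the output by an exact sample from the next target. The algorithm agrees with this corrected run except with probability $\sum_je_j$.

The product of the numbers $\pi(f)$ is the final normalizing constant. In the plain schedule this is $\mathcal L$. In case (a) it is $\mathcal L$ times the likelihood of the last reports given the observed $Z_T$. We divide out this known factor. In both cases the final target induces $P^\star$.

Since $\min\{1,|\log x|\}\le2\min\{1,|x-1|\}$, both errors in Section 2.2 are at most $3\sum_j\mathbb Ee_j$. By Proposition 5 and Jensen's inequality, this is at most
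$$6n(2V/\rho)^2\big(\mathcal N/N+2^{2-L}\big)^{1/2}.$$
Taking $N=2^L\mathcal N$ and $L=\lceil C_1\log(nD/\varepsilon)\rceil$, with $C_1$ depending only on $V$, makes it at most $\varepsilon/2$.

**Step 3: Running time.** The shapes can be listed in time $D^{O(M)}$. Each move is implemented by forward–backward dynamic programming over the grid. The state records the current values of the sites in $A$ and the number of rings used. For top cells it also records the values at past snapshots, on which the report likelihood depends. These lists have at most $L$ changes in total, so there are $(\ell V)^{O(M)}$ states.

On a grid interval of length $t$, the weight of $j$ rings is the matrix $(2\lambda t)^jW^j/j!$. Here $W$ is the sum of the one-ring transition matrices of the sites currently in $B$, and $j\le L$. Potentials and the prescribed values at the ends of runs are inserted at grid points. After sampling the sequence of sites and outcomes, we draw the times within each interval as uniform order statistics.

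The total time is $(nD/\varepsilon)^{O(\log(DV\ell))}$, up to factors depending on the fixed parameters. This proves (a) and (c).

**Step 4: Part (b).** Stop after the last round $k$ for which block $k+1$ has full length. If there is no such round, $T\le t_0$ and there is nothing to prove. Let $\pi$ be the last target, $\omega$ the true history on its horizon, and $\omega'$ a fresh sample from $\pi$. Given the current information, these are two replicas.

Exchange every linked component that contains a top cell, and let $\tilde\omega$ be the resulting second replica. By Lemma 6, $\tilde\omega$ has conditional law $\pi$. Its top cells equal those of $\omega$.

The conditional law of the unrevealed data, given $\omega$ and the current information, depends on $\omega$ only through its top cells. Hence $(\tilde\omega,Y)$ has the same law as $(\omega,Y)$. So $\tilde\omega$ is an exact posterior sample given all of $Y$.

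The proof of Proposition 5 applies to this target with any root. It shows that $\tilde\omega$ and $\omega'$ agree on blocks $1,\dots,k-L$ except with probability $d\,2^{1-L}\le\varepsilon/2$. The remaining time is at most $(L+2)\ell\Delta\le t_0$. ∎

### B.5 Proof of Theorem 2

Notation in this section is local. Put $\gamma=300$, $b=\lfloor D/8\rfloor$ and $p=1-e^{-\gamma/b}$. We take $D_0$ large and $c$ small. "With high probability" refers to $m\to\infty$.

**Step 1: The model.** Snapshots are equally spaced, with $T=K\Delta$. In case (a), let $K=\lceil3\gamma/(\lambda b\Delta)\rceil$ and $w=T/3$. In case (b), let $K=\lceil2\gamma/(\lambda b\Delta)\rceil$ and $w=T/2$. In both cases $\zeta=\gamma/(bw)\le\lambda$.

The values are $0,1,2$, and all sites start at $0$. The channel reveals the value $2$. It sends $0$ and $1$ through a binary symmetric channel with Bhattacharyya coefficient $1-H$.

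There are $m$ *groups* of $b$ sites. These sites jump from $0$ to $1$ independently at rate $\zeta$ during $[0,w]$, and in case (a) also during $[2w,3w]$. Let $x_j$ be the parity of group $j$ at time $w$.

There are also $\mathrm{Poisson}(bm)$ *check* sites, listed in random order. Each has a uniform tuple $(j_1,\dots,j_4)\in[m]^4$ and a uniform bit $\sigma$. During $[w,2w]$ it jumps from $0$ to $2$ at rate $\zeta$ if $\sigma+x_{j_1}+\dots+x_{j_4}$ is even, and at rate $\zeta/2$ otherwise.

If a group belongs to more than $8b$ checks, we *disable* all those checks by removing their edges and setting their rates to zero. The resulting model has degree at most $D$ and contrast 2.

**Step 2: Group parities are hidden.** Let $q$ be the Bayes error for deciding, from one group site's own observations, whether it jumped by time $w$. We claim that $q\ge p/2$.

In case (a), early and late jumps have probabilities $p$ and $p(1-p)$, and give the same final value. By convexity over the jump times, their observation laws are at total variation distance at most
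$$\sqrt{1-(1-H)^{2(K-1)}}\le\sqrt{6\gamma H/(\lambda b\Delta)}\le1/4 .$$
Thus $q\ge\frac34p(1-p)\ge p/2$.

In case (b), let $P_1$ and $P_0$ be the observation laws with and without a jump. One use of the binary channel has $1+\chi^2=4(1-H)^{-2}-3\le1+24H$. By convexity,
$$\mathbb E_{P_1}[P_1/P_0]\le e^{24HK}\le e^{12}\exp\!\big(48\gamma H/(\lambda b\Delta)\big)\le e^{12}\sqrt b .$$
Since $p\le\gamma/b$, Markov's inequality gives $q\ge p\,P_1\big(pP_1\le(1-p)P_0\big)\ge p/2$ for large $b$.

Let $O_j$ denote the observations of group $j$. Its sites are independent, so
$$\eta:=\mathbb E\big|\mathbb E[(-1)^{x_j}\mid O_j]\big|=(1-2q)^b\le e^{-\gamma}.$$
The measure assigning mass $\min_a\mathbb P(x_j=a,O_j=o)$ to both $(0,o)$ and $(1,o)$ has total mass $1-\eta$. We can therefore generate a group by first declaring it *leaked* with probability $\eta$. If it is not leaked, $x_j$ is uniform and independent of $O_j$.

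**Step 3: Checks need only noisy parities.** Declare each check *live* independently with probability $2p$. Checks that are not live never jump. A live check with parity $a=\sigma+\sum_kx_{j_k}\bmod 2$ draws its jump time from a law $F_a$. Its density is the true jump density divided by $2p$, and its remaining mass means no jump.

The two densities have ratio $2e^{-\zeta t/2}\in[1,2]$ at time $w+t$, and both no-jump masses lie in $[1/2,1]$. Hence $G_a=2F_a-F_{1-a}$ is a probability law, and
$$F_a=\tfrac23G_a+\tfrac13G_{1-a}.$$
A live check can thus be simulated from a copy of its parity flipped with probability $1/3$. The number of live checks has mean at most $2\gamma m$, and is at most $3\gamma m$ with high probability.

**Step 4: Removing the leaked groups.** Start with the set $\Lambda$ of leaked groups. Whenever a live check has at least two positions in $\Lambda$, call it *internal* and add all its groups to $\Lambda$. Continue until nothing changes.

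Put $\theta=1/(100\gamma)$. As long as $|\Lambda|\le\theta m$, this procedure reveals the Poisson process of live checks on a growing region of total intensity at most $12\gamma\theta^2m$. With high probability it finds at most $24\gamma\theta^2m$ checks, each adding at most two groups. Also, with high probability at most $\theta m/2$ groups leak. Since $1/2+48\gamma\theta<1$, the procedure ends with $|\Lambda|<\theta m$ and fewer than $m$ internal checks.

Given this exploration, the remaining *external* live checks form a Poisson process on the tuples with at most one position in $\Lambda$. Condition on their number and on their entries in $\Lambda$. Their other three or four entries are independent and uniform outside $\Lambda$.

**Step 5: The reduction.** Take $20\gamma m$ sparse LPN samples. Generate the leaks, the group observations, the set $\Lambda$, the bits $x_j$ for $j\in\Lambda$, and all checks other than the external ones. The unknown secret supplies the bits outside $\Lambda$.

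Discard the samples that meet $\Lambda$. With high probability at least $10\gamma m$ remain. Reserve $3\gamma m$ as triples. Pair the others by their first index and add the two equations of each pair. This gives at least $(7\gamma m-m)/2\ge3\gamma m$ independent uniform quadruples with noise $0.18$.

Raise all noise levels to $1/3$ by extra flips. Use these samples for the unknown entries and noisy parities of the external checks, and draw their jump times as in Step 3. Finally, disable the required checks and generate the observations of all checks.

For genuine samples, the resulting model and data have the law of Step 1, up to $o(1)$ in total variation. Run the proposed sampler under its time bound and read the group parities $\hat x$ from its path. Accept if $J(\hat x)\ge\gamma m/6$, where
$$J(x)=\sum_{\text{checks that jumped}}(-1)^{\sigma+x_{j_1}+\dots+x_{j_4}} .$$
The function $J$ is determined by the model and the data.

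**Step 6: Distinguishing.** Suppose that the samples are genuine. Before disabling, $J$ at the true parities is a difference of independent Poisson variables. Its mean is $\frac12bm(e^{-\gamma/(2b)}-e^{-\gamma/b})\ge\gamma m/5$ for large $b$, and its variance is $O(m)$.

The number of checks containing a given group is Poisson with mean at most $4b$. Hence the expected number of disabled live checks, divided by $m$, tends to zero as $b\to\infty$, uniformly in $m$. So $J(x)\ge\gamma m/6$ with probability at least $0.9$. An exact posterior sample has the same joint law with the model and data as the true path. We therefore accept with probability at least $0.9-1/2-o(1)$.

Suppose instead that the labels are uniform. Then the bits $\sigma$ of the external checks are independent of all tuples and jump times. For each fixed $x$, their contribution to $J(x)$ is a sum of at most $3\gamma m$ independent signs. By Hoeffding's inequality it exceeds $\gamma m/7$ with probability at most $e^{-\gamma m/294}$. A union bound over the $2^m$ choices of $x$ gives
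$$\max_xJ(x)\le m+\gamma m/7<\gamma m/6$$
with high probability. We accept with probability $o(1)$, which contradicts the assumption. ∎

### B.6 Proof of Theorem 3

Use the plain schedule with $\rho=c\chi^{-9}D^{-6}$, for a small absolute constant $c$, and $M=(D+3)L+1$. The hypothesis implies (1).

Consider three conditionally independent replicas: the true history, whose conditional law we call $\pi^\circ$, and two samples from $\pi$. Define activity and links using all three. Their cluster $\mathcal A$ contains the cluster of the two samples. Let $s$ be its total score.

An active cell of score zero is ring-free and lies in the open block. No two such cells are linked. Hence $|\mathcal A|\le(D+3)s+1$. Moreover, the root and the cells of positive score form a set of at most $s+1$ cells that is connected by steps of length at most two. A depth-first count gives at most $2(4(D+2)^2)^s$ such sets.

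Exchange $\mathcal A$ between the true history and a replica of largest score. As in Lemma 6, only the ring factors in $\mathcal A$ are affected. Each changes by at most $\chi$, so the density changes by at most $\chi^s$. The first replica now has score $S\ge s/3$. Lemma 7(i) gives
$$\mathbb P(s>L)\le\sum_{S>L/3}6\big(4(D+2)^2\chi\big)^{3S}e^{6S+2}\rho^S\le C(4\chi^2)^{-L}.\tag{5}$$

Let $\delta^\circ$ be the conditional probability that $s>L$ given the revealed data. Then $\delta\le\delta^\circ$. Exchanging the cluster between the first two replicas on the event $\{s\le L\}$ gives
$$\pi^\circ(f_y)\le\chi^L\pi(f_y)+\delta^\circ\max f_y .$$
The next observation has law $\pi^\circ(f_y)$, so (4) becomes
$$\mathbb E_y\,e\le\chi^LV(\mathcal N/N+2\delta^\circ)^{1/2}+V\delta^\circ .$$
Take $N=\lceil(4\chi^2)^L\mathcal N\rceil$. By (5), the expected error of each step is $O(V2^{-L})$. Steps 2 and 3 of Appendix B.4 now apply with $L=O(\log(nV/\varepsilon))$. Since $M=O(DL)$, the running time is polynomial for fixed parameters. ∎
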